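# LOWER BOUNDS FOR BOOLEAN DECOMPOSITIONS OF VAPNIK-ČERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

Define the Boolean dimension of a class of sets as the least $d$ such that all its members are Boolean combinations of boundedly many sets from finitely many classes of Vapnik-Červonenkis dimension at most $d$. We show that the half-spaces of $\mathbb R^d$, $d\ge2$, have Boolean dimension $d$. More generally, let $G$ be a $(d+1)$-dimensional space of functions analytic near a closed cube. If their values and gradients at some point span at least three dimensions, the sets $\{g>0\}$, $g\in G$, have Boolean dimension $d$. Approximating them within $\varepsilon$ in Lebesgue measure from classes of lower dimension then takes a number of sets of exact order $\log(1/\varepsilon)$. For all other such $G$ the Boolean dimension is at most 1. Using the girth Ramsey theorem of Reiher and Rödl, we also construct, for each $d\ge3$, a class of Boolean dimension $d$ with only $n^{1+o(1)}$ traces on $n$ points.

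*Key words and phrases.* Vapnik-Červonenkis classes, Boolean operations, metric entropy, maximal inequalities, positivity sets.

## 1. Introduction

Dudley (1978, Theorem 7.1) proved the central limit theorem for empirical measures on suitably measurable Vapnik-Červonenkis (VC) classes. The dimension of a class enters through an entropy bound valid for all laws (his Lemma 7.13). He gave two sources of examples: positivity sets of finite-dimensional function spaces (Theorem 7.2), and Boolean operations on classes already known to be VC (Proposition 7.12). The second construction can replace a large dimension by a small one. Boxes in any Euclidean space come from classes of dimension 1, and so do positivity sets of polynomials of any fixed degree on the line. This paper determines how far such a reduction can go for analytic positivity sets, and shows that small entropy does not guarantee any reduction.

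Much is known about how Boolean operations raise the dimension; see Eisenstat and Angluin (2007) and, for graphs, Adenwalla et al. (2024). In the opposite direction, suppose the half-spaces of $\mathbb R^d$ are generated by a single class of dimension $v$. Counting atoms with the duality theorem of Assouad (1983) gives $d<2^{v+1}$. When an arbitrary finite number of generating classes is allowed, as for boxes, this count gives no bound. The incidence estimates of Basit et al. (2021) imply that half-planes cannot be generated by finitely many chains. Alon et al. (2020) limit the power of weighted votes over a VC class by discrepancy methods. We know of no earlier proof that the Boolean dimension is unbounded on VC classes.

Section 2 proves a maximal inequality for Boolean combinations, under a moment condition that does not depend on the number of sets combined. Section 3 uses it to show that, for analytic functions on a cube, the dimension in Dudley's Theorem 7.2 can be lowered by exactly one, unless the class is generated by a chain. Section 4 constructs classes of any dimension $d\ge3$ which have the least entropy exponent possible for an infinite class, yet admit no reduction. Thus Lemma 7.13 has no converse bounding the dimension by the exponent, even up to Boolean operations.

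For a class $\mathcal C$ of subsets of $X$, let $m^{\mathcal C}(n)$ be the largest number of traces $C\cap Z$, $C\in\mathcal C$, on a set $Z$ of at most $n$ points. The set $Z$ is *shattered* iff all its subsets are traces. Let $\dim\mathcal C$ be the largest size of a shattered set; this is Dudley's $V(\mathcal C)-1$.

DEFINITION. For nonempty classes $\mathcal D_1,\dots,\mathcal D_k$, let $\mathcal A(\mathcal D_1,\dots,\mathcal D_k)$ be the union, over all choices of $D_i\in\mathcal D_i$, of the algebras generated by $D_1,\dots,D_k$. The *Boolean dimension* $\operatorname{bdim}\mathcal C$ is the least $d$ such that
$$\mathcal C\subset\mathcal A(\mathcal D_1,\dots,\mathcal D_k)$$
for some $k<\infty$ and some classes with $\dim\mathcal D_i\le d$.

The sets $D_i$ need not be measurable, and the Boolean formula may vary with the set represented. Clearly $\operatorname{bdim}\mathcal C\le\dim\mathcal C$.

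For a law $Q$ let $d_Q(A,B):=Q(A\Delta B)$. A class of measurable sets has *type* $(K,r)$ iff, for every law $Q$ and $0<\varepsilon\le1$, any subfamily with mutual $d_Q$-distances greater than $\varepsilon$ has at most $K\varepsilon^{-r}$ members. We need Dudley's Lemma 7.13 in the following form, with his proof.

**(1.1). LEMMA.** *If $\mathcal D$ consists of measurable sets and $m^{\mathcal D}(n)\le Cn^v$ for all $n\ge1$, then for each $r>v$ it has type $(K,r)$, with $K=K(C,v,r)$. This applies with $C=2^v$ if $\dim\mathcal D\le v$.*

PROOF. Given $M\ge2$ sets at mutual distances greater than $\varepsilon$, a sample of size $\lceil2\varepsilon^{-1}\log M\rceil$ distinguishes them all with positive probability. So $M\le C(1+2\varepsilon^{-1}\log M)^v$, which gives the first assertion. The second follows from the Vapnik-Červonenkis-Sauer bound $m^{\mathcal D}(n)\le(n+1)^v$. □

## 2. A maximal inequality

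Let $P$ be a law on $X$. In this section $\xi$ is a random signed measure
$$\xi(A)=\int_A f(\omega,x)\,dP(x),$$
with $f$ bounded and jointly measurable. It is Lipschitz for $d_P$. All suprema below are over totally bounded classes, so they reduce to countable suprema.

Combinations of $k$ classes of type $(K,r)$ may have entropy exponent $kr$. Chaining over them directly would require $p>kr$ in the next theorem.

**(2.1). THEOREM.** *Let $p>r>0$ and $q\ge1$. There is an $L=L(K,r,p,q)$ such that, if $\mathcal D_1,\dots,\mathcal D_k$ have type $(K,r)$ and*
$$E|\xi(A)|^q\le b\,P(A)^p\quad\text{for all measurable }A,$$
*then*
$$\big\|\sup\{|\xi(B)|:B\in\mathcal A(\mathcal D_1,\dots,\mathcal D_k)\}\big\|_q\le L^kb^{1/q}.$$

The proof treats one class at a time, as Bickel and Wichura (1971) and Móricz (1977) treat the coordinates of rectangles. In place of a product structure, we apply the entropy bound to conditional laws.

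PROOF. For a totally bounded class $\mathcal E$ and a class $\mathcal D$ of type $(K,r)$, let
$$S(A):=\sup_{B\in\mathcal E}|\xi(A\cap B)|,\qquad S'(A):=\sup_{D\in\mathcal D}S(A\cap D).$$
Suppose $\|S(A)\|_q\le aP(A)^{p/q}$ for all $A$. We claim that
$$\|S'(A)\|_q\le L_0aP(A)^{p/q},\qquad L_0:=2(2^pK)^{1/q}\sum_{j\ge1}2^{-j(p-r)/q}.\tag{2.2}$$

We may assume $P(A)>0$. Let $Q:=P(\cdot\mid A)$. For $j\ge1$ take a maximal family $\mathcal N_j\subset\mathcal D$ with mutual $d_Q$-distances greater than $2^{-j}$, and let $\mathcal N_0:=\{\emptyset\}$. To each $D\in\mathcal N_j$ assign $D'\in\mathcal N_{j-1}$ with $d_Q(D,D')\le2^{1-j}$. Additivity of $\xi$ gives
$$S(A\cap D)\le S(A\cap D')+S(A\cap(D\setminus D'))+S(A\cap(D'\setminus D)).$$
Since $S$ is continuous for $d_P$, it follows that
$$S'(A)\le\sum_{j\ge1}\max_{D\in\mathcal N_j}\big[S(A\cap(D\setminus D'))+S(A\cap(D'\setminus D))\big].$$
The $j$th term has $L^q$ norm at most $2a\big(K2^{jr}2^{(1-j)p}P(A)^p\big)^{1/q}$. This proves (2.2).

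Start with $\mathcal E=\{X\}$ and apply (2.2) $k$ times. The supremum of $|\xi(D_1\cap\dots\cap D_k)|$ then has norm at most $L_0^kb^{1/q}$. The same holds for each of the $2^k$ patterns of complementation, since taking complements preserves type. Every set in the algebra generated by $D_1,\dots,D_k$ is a disjoint union of atoms, at most one for each pattern. So $L:=2L_0$ suffices. □

## 3. Positivity sets

Let $X=[0,1]^s$, with Lebesgue measure $P$. Let $G$ be a $(d+1)$-dimensional space of real analytic functions on a connected open neighborhood of $X$. Write $\operatorname{pos}(g):=\{x\in X:g(x)>0\}$ and $\operatorname{pos}(G):=\{\operatorname{pos}(g):g\in G\}$. By Dudley's Theorem 7.2, $\dim\operatorname{pos}(G)=d+1$.

The *jet rank* of $G$ at $x$ is the rank of the linear map $g\mapsto(g(x),\nabla g(x))$. Let $\rho(G)$ be its maximum on $X$. By analyticity, the maximum is attained on a dense open subset of $X$.

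**(3.1). THEOREM.** *If $\rho(G)\le2$, then $\operatorname{bdim}\operatorname{pos}(G)\le1$. If $\rho(G)\ge3$, the following hold.*

(a) *$\operatorname{bdim}\operatorname{pos}(G)=d$.*

(b) *For $0<r<d$ and $K<\infty$ there are $c,\varepsilon_0>0$, depending only on $G,K,r$, with this property. Let $\mathcal D_1,\dots,\mathcal D_k$ be classes of Borel sets of type $(K,r)$, let $M\ge1$, and let $0<\varepsilon\le\varepsilon_0$. Suppose the indicator of each set in $\operatorname{pos}(G)$ is within $\varepsilon$ in $L^1(P)$ of a finite sum $\sum a_l1_{B_l}$, with $B_l\in\mathcal A(\mathcal D_1,\dots,\mathcal D_k)$ and $\sum|a_l|\le M$. Then*
$$k+\log M\ge c\log(1/\varepsilon).$$

(c) *For $0<\varepsilon\le\frac12$ there are $k\le C(G)\log(1/\varepsilon)$ fixed Borel sets whose algebra approximates every member of $\operatorname{pos}(G)$ within $\varepsilon$ for $d_P$.*

Compare (b), for $M=1$, with (c). Classes of dimension $d-1$ save at most a constant factor in $k$ over classes consisting of one set each. By contrast, three classes of dimension $d$ will give an exact representation.

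EXAMPLES. For $s\ge2$, half-spaces of $\mathbb R^s$ have Boolean dimension $s$. Positivity sets of polynomials of degree at most $m\ge1$ in $s\ge2$ variables have Boolean dimension $\binom{s+m}{s}-1$.

We use the following standard sublevel estimate; see Carbery, Christ and Wright (1999). Let $f$ be smooth on a bounded convex open set $W$. Suppose that its derivative of order $\ell\ge1$ in some fixed unit direction has absolute value at least $a>0$ throughout $W$. Then
$$\operatorname{vol}\{x\in W:|f(x)|\le\theta\}\le C(\ell,W)(\theta/a)^{1/\ell}.\tag{3.2}$$

The next lemma is a local form of the classical fact that a general hyperplane section of a nondegenerate irreducible variety of dimension at least two spans the hyperplane.

**(3.3). LEMMA.** *If $\rho(G)\ge3$, there are $g_0\in G$ and an interior point $x_0$ of $X$ with $g_0(x_0)=0$ and $\nabla g_0(x_0)\ne0$, such that any member of $G$ vanishing on $\{g_0=0\}$ near $x_0$ is a scalar multiple of $g_0$.*

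PROOF. Let $\Phi(x)\in G^*$ be evaluation at $x$. Consider pairs $(g,Z)$, where $Z$ is a connected analytic hypersurface in the interior of $X$ on which $g=0$, $\nabla g\ne0$ and $\Phi\ne0$. Such pairs exist near any interior point where $\Phi\ne0$ and the jet rank is at least 3. Choose $(g_0,Z)$ maximizing
$$e:=\dim\operatorname{span}\Phi(Z).$$
Then $1\le e\le d$. By analyticity, every nonempty open part of $Z$ has the same span. So it is enough to prove $e=d$.

Permute coordinates and shrink $Z$ so that, writing $x=(z,y)\in\mathbb R^{s-1}\times\mathbb R$, the following holds in a small cylinder. We have $\Phi\ne0$, and for all $g$ near $g_0$, $\partial_yg\ne0$ and the zero set $Z_g$ is a graph $y=\varphi(z,g)$ over a fixed ball. Take $x_1,\dots,x_e\in Z_{g_0}$ with the $\Phi(x_i)$ independent.

Move $x_1$ slightly, to a point of jet rank at least 3. The inverse image under $\Phi$ of a proper subspace is nowhere dense. So we can next move $x_2,\dots,x_e$ slightly, in turn, to make
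$$W:=\{h\in G:h(x_i)=0,\ \nabla h(x_i)=0\text{ for all }i\}$$
have codimension at least $\min(d+1,e+2)$. By independence of the $\Phi(x_i)$, some function close to $g_0$ vanishes at the new points. Rename it $g_0$, and let $Z:=Z_{g_0}$.

For $g$ near $g_0$, take the points of $Z_g$ with the same $z$-coordinates as the $x_i$. Their evaluations are independent, so by maximality of $e$ they span $\operatorname{span}\Phi(Z_g)$. Hence
$$V(g):=\{h\in G:h=0\text{ on }Z_g\}$$
is the kernel of a surjection $G\to\mathbb R^e$ depending smoothly on $g$.

Fix $h\in V(g_0)$. For any $u\in G$ there is therefore a smooth curve $h_\tau\in V(g_0+\tau u)$ with $h_0=h$. Differentiating $h_\tau(z,\varphi(z,g_0+\tau u))=0$ at $\tau=0$ gives
$$\dot h_0=au\quad\text{on }Z,\qquad a:=\partial_yh/\partial_yg_0.$$
Thus multiplication by $a$ preserves the finite-dimensional space $G|_Z$. Since $\Phi\ne0$ on $Z$, each value of $a$ is a root of the characteristic polynomial of this operator. As $Z$ is connected, $a$ is constant there.

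Now $h-ag_0$ and its $y$-derivative vanish on the graph $Z$, so its whole gradient does. Hence $V(g_0)\subset W+\mathbb Rg_0$, and $W$ has codimension at most $e+1$. The two bounds on the codimension force $e=d$. □

We now construct random signed measures which are small on each fixed set, but always large on some positivity set. Estimates for intersections of thin slabs play a similar role in lower bounds for range searching (Chazelle (1989)). The use of determinants is familiar from Radon transforms (Drury (1984)).

**(3.4). PROPOSITION.** *Let $\rho(G)\ge3$ and $0<p<d$. There are $q\ge2$ and $\beta,c,C>0$ such that, for all small $\delta>0$, some random signed measure $\xi$ with density bounded by $1/\delta$ satisfies*
$$E|\xi(A)|^q\le C\delta^\beta P(A)^p\quad\text{for all Borel }A,$$
*while every realization has $\xi(B)\ge c$ for some $B\in\operatorname{pos}(G)$.*

PROOF. Note that $d\ge2$. Constants will not depend on $\delta$ or $A$. Extend the function $g_0$ of Lemma 3.3 to a basis $g_0,\dots,g_d$, and let
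$$\gamma:=(g_1,\dots,g_d),\qquad g^t:=g_0+t\cdot\gamma,\quad t\in\mathbb R^d.$$
We may write $x_0=(z_0,y_0)$ and assume $\partial_yg_0(x_0)>0$. For $(z,t,u)$ near $(z_0,0,0)$, let $x(z,t,u)$ be the point $(z,y)$ near $x_0$ where $g^t=u$. Put
$$J(x_1,\dots,x_d):=\det(\gamma(x_1),\dots,\gamma(x_d)).$$

By Lemma 3.3, the analytic function $J(x(z_1,0,0),\dots,x(z_d,0,0))$ is not identically zero near $(z_0,\dots,z_0)$. It vanishes at that point, so it has a nonzero directional derivative there of some order $\ell\ge1$.

Choose an interval $I$ about $y_0$, and then a ball $B_0$ about $z_0$ and a number $\tau>0$, small enough that $U:=B_0\times I\subset X$ and the following hold whenever $|t|,|u|,|u_i|\le\tau$:

- $\partial_yg^t$ lies between two positive constants on $U$;
- $x(z,t,u)\in U$ for $z\in B_0$;
- the same directional derivative of $J(x(z_1,t,u_1),\dots,x(z_d,t,u_d))$ is bounded away from 0 on $B_0^d$.

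Let $t$ be random, with a Lipschitz density $\chi$ on $\mathbb R^d$ supported in $\{|t|\le\tau\}$. For $\delta\le\tau$ set
$$\psi(u):=\delta^{-1}\operatorname{sgn}(u)1_{\{|u|\le\delta\}},\qquad \xi(A):=\int_{A\cap U}\psi(g^t(x))\,dx.$$
Let $\mu$ be the total variation measure of $\xi$. In the coordinates $(z,u)$ it has density comparable to $1/\delta$ on $B_0\times[-\delta,\delta]$. So for every $|t|\le\tau$,
$$c\le\xi(\operatorname{pos}(g^t))\le\mu(X)\le C.\tag{3.5}$$
Applying (3.2) for fixed $u_1,\dots,u_d$ and integrating, we also get
$$\mu^{\otimes d}\{|J|\le\theta\}\le C\theta^{1/\ell},\qquad\theta>0.\tag{3.6}$$

*A bound in terms of $P(A)$.* For fixed $x_1,\dots,x_d$, the affine map $t\mapsto(g^t(x_i))_i$ has determinant $J$. So when $J\ne0$,
$$E\prod_i|\psi(g^t(x_i))|\le2^d\|\chi\|_\infty/|J|.$$
By Fubini's theorem,
$$E\,\mu^{\otimes d}(A^d\cap\{|J|>\theta\})\le C\theta^{-1}P(A)^d.$$
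Given $\lambda>0$, take $\theta$ to be a sufficiently small constant times $\lambda^{d\ell}$. If $\mu(A)>\lambda$, then by (3.6) the quantity inside the last expectation is at least $\lambda^d/2$. Markov's inequality gives
$$\Pr\{\mu(A)>\lambda\}\le C\lambda^{-d(\ell+1)}P(A)^d.$$
Let $q:=d(\ell+1)+1$. Since $\mu(X)$ is bounded, integration in $\lambda$ yields
$$E|\xi(A)|^q\le CP(A)^d.\tag{3.7}$$

*A bound in terms of $\delta$.* Call a pair $x,x'\in U$ *good* iff $\gamma(x)$ and $\gamma(x')$ span a parallelogram of area greater than $\theta$. If a pair is not good, all its extensions to $d$-tuples in $U$ have $|J|\le C\theta$. By (3.5) and (3.6), such pairs have $\mu^{\otimes2}$-measure at most $C\theta^{1/\ell}$.

For a good pair, choose $w\in\mathbb R^d$ with
$$w\cdot\gamma(x)=1,\qquad w\cdot\gamma(x')=0,\qquad |w|\le C/\theta.$$
Translation by $-\delta w$ preserves $g^t(x')$ and carries $\{t:0<g^t(x)<\delta\}$ onto $\{t:-\delta<g^t(x)<0\}$. Therefore
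$$E\,\psi(g^t(x))\psi(g^t(x'))=\delta^{-1}\int_{0<g^t(x)<\delta}\psi(g^t(x'))\,[\chi(t)-\chi(t-\delta w)]\,dt.$$
The bracket is at most $C\delta/\theta$ in absolute value, and vanishes outside two balls of radius $\tau$. Within these balls, the set where $|g^t(x)|\le\delta$ and $|g^t(x')|\le\delta$ has volume at most $C\delta^2/\theta$. So the expectation is at most $C\delta/\theta^2$ in absolute value. Integrating over pairs in $A\cap U$ gives
$$E\,\xi(A)^2\le C(\delta\theta^{-2}+\theta^{1/\ell}).$$
Take $\theta:=\delta^{\ell/(2\ell+1)}$. As $|\xi(A)|\le C$, we obtain
$$E|\xi(A)|^q\le C\delta^{1/(2\ell+1)}.\tag{3.8}$$

The geometric mean of (3.7) and (3.8), with weights $p/d$ and $1-p/d$, is the required estimate, with $\beta:=(1-p/d)/(2\ell+1)$. The last assertion is (3.5). □

PROOF OF THEOREM 3.1. Assume first that $\rho(G)\ge3$.

For (b), apply Proposition 3.4 with $p:=(r+d)/2$ and $\delta:=\varepsilon^{1/2}$. Let $S$ be the supremum of $|\xi(B)|$ over $B\in\mathcal A(\mathcal D_1,\dots,\mathcal D_k)$. The approximation hypothesis gives $c\le\varepsilon/\delta+MS$ for every realization. For small $\varepsilon$, Theorem 2.1 then gives
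$$c/2\le M\|S\|_q\le CML^k\varepsilon^{\beta/(2q)}.$$
Taking logarithms proves (b).

For (c), fix a norm on $G$. At each point of $X$, a function $g$ of norm 1 has a nonzero value or a nonzero directional derivative of some order. This persists for nearby functions and points. By compactness and (3.2), $P\{|g|\le\theta\}\le C\theta^c$ uniformly in such $g$.

Partition $X$ into dyadic cubes of side $2^{-n}$, and let $\pi_n$ send each cube to its center. If exactly one of $g(x)$ and $g(\pi_nx)$ is positive, then $|g(x)|\le C2^{-n}$. Hence
$$d_P(B,\pi_n^{-1}B)\le C2^{-cn},\qquad B\in\operatorname{pos}(G).\tag{3.9}$$
The partition is generated by $sn$ sets, one for each binary digit used. This proves (c).

For (a), suppose $\operatorname{pos}(G)\subset\mathcal A(\mathcal D_1,\dots,\mathcal D_k)$, where the $\mathcal D_i$ are arbitrary classes of dimension at most $d-1$. The classes $\{\pi_n^{-1}D:D\in\mathcal D_i\}$ consist of Borel sets and also have dimension at most $d-1$. By Lemma 1.1 they have type $(K,d-\frac12)$, with $K$ independent of $n$. Inverse images commute with Boolean operations, so (3.9) contradicts (b) for large $n$. Thus $\operatorname{bdim}\operatorname{pos}(G)\ge d$.

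Conversely, write $G=\mathbb Rg_0\oplus G'$. Then $\operatorname{pos}(G)$ is the union of the three classes $\operatorname{pos}(f+G')$, for $f=g_0,-g_0,0$. Each has dimension at most $d$ (Wenocur and Dudley (1981)). To see this, on any $d+1$ points take a vector $v\ne0$ orthogonal to the restrictions of $G'$. Choose its sign so that $(v,f)\le0$, and so that $v$ has a positive coordinate if equality holds. Then no member of $f+G'$ is positive at exactly those points where $v$ is. This proves (a).

Finally let $\rho(G)\le2$, and let $\Phi$ be the vector of basis functions. Where $\Phi\ne0$, the map $\Phi/|\Phi|$ has differential of rank at most 1. Its restriction to $X\setminus\{\Phi=0\}$ is definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries (1986)), and its image has dimension at most 1. By cell decomposition, that image is in definable bijection with a subset of $\mathbb R$.

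Assigning one further value to $\{\Phi=0\}$, we obtain a function $\sigma:X\to\mathbb R$ and a definable family of sets $I_g\subset\mathbb R$ with $\operatorname{pos}(g)=\sigma^{-1}(I_g)$. The members of a definable family of subsets of $\mathbb R$ are unions of boundedly many points and intervals (van den Dries (1998), Chapter 3). So each $\operatorname{pos}(g)$ is a Boolean combination of boundedly many sets $\{\sigma<a\}$ and $\{\sigma\le a\}$. These form a chain, which has dimension at most 1. □

NOTE. Proposition 3.4 uses only sets from $\operatorname{pos}(g_0+G')$, a class of dimension at most $d$. For such classes, Theorem 2.1 holds with every $p>d$. The proposition shows that it fails with every $p<d$.

## 4. Classes with almost linear growth

The obstruction in Section 3 comes from entropy. One might therefore hope that a class with a small entropy exponent can always be generated by classes of small dimension. This fails even at exponent 1, the least possible, since an infinite class has $m^{\mathcal C}(n)\ge n+1$.

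**(4.1). THEOREM.** *For each $d\ge3$ there is a class $\mathcal C$ of finite subsets of a countable set such that*
$$\operatorname{bdim}\mathcal C=\dim\mathcal C=d,$$
*and $m^{\mathcal C}(n)\le C_\eta n^{1+\eta}$ for every $\eta>0$ and $n\ge1$. In particular, for each $r>1$ it has type $(K,r)$ for some $K$.*

We quote two theorems on finite graphs. A family of graphs is a *forest of copies* iff it can be listed so that each member meets the union of its predecessors either in at most one vertex, or in exactly the two ends of an edge belonging both to that member and to that union.

**(4.2). THEOREM** (Reiher and Rödl (2023)). *For every graph $F$ and positive integers $R,n$, there are a graph $H$ and a family $\mathcal H$ of induced copies of $F$ in $H$ such that:*

(i) *for every labeling of the edges of $H$ with $R$ labels, some member of $\mathcal H$ has the same label on all its edges;*

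(ii) *every subfamily of $\mathcal H$ with at most $n$ members is included in a subfamily which is a forest of copies.*

**(4.3). THEOREM** (Kostochka and Pyber (1988)). *For each $h$ and $\eta>0$ there are $C$ and $\ell$ such that every graph with $n$ vertices and more than $Cn^{1+\eta}$ edges contains a subdivision of the complete graph $K_{h+1}$ with at most $\ell$ vertices.*

Fix $d\ge3$. Let $F$ be the incidence graph between the points of $\{1,\dots,d\}$ and all its subsets. It has $h:=d+2^d$ vertices. A *colored graph* will be a graph each of whose edges is either red or blue. Let $T$ be the complete graph on the vertices of $F$, with the edges of $F$ red and the others blue.

Let $F^*$ be the incidence graph between $\{1,\dots,d+1\}$ and its subsets of size at least 3. Any two points have at least three common neighbors, and each subset has at least three neighbors. So $F^*$ is 3-connected. All its vertices have degree at least 3, and $F$ has fewer such vertices, so $F^*$ is not a subgraph of $F$.

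DEFINITION. A colored graph is *$L$-sparse* iff it contains none of the following *obstructions*: a red triangle; a red copy of $F^*$; a subdivision of $K_{h+1}$, in any colors, with at most $L$ vertices.

The graph $T$ is $L$-sparse for every $L$. Each obstruction is 2-connected and has at most $g:=\max(L,|V(F^*)|)$ vertices.

**(4.4). LEMMA.** *The union of two $L$-sparse graphs which meet in at most one vertex, or in exactly the ends of a common edge of the same color, is $L$-sparse.*

PROOF. A triangle or a 3-connected subgraph of the union lies in one of the two graphs.

Consider a subdivision of $K_{h+1}$. Any two branch vertices are joined by at least three internally disjoint paths, so all branch vertices lie in one of the graphs. The subdivision can leave that graph only along a path joining the two common vertices. Every cycle of the subdivision has at least three branch vertices. Hence there is at most one such path, and if there is one, the common edge is unused. Replacing the path by that edge gives a subdivision, with no more vertices, in one of the two graphs. □

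**(4.5). LEMMA.** *For all $L$ and $R$ there is a finite $L$-sparse graph with the following property. Given any linear order of its vertices and any labeling of its edges with $R$ labels, it contains a copy of $T$ in which the $d$ points precede the $2^d$ subsets, all red edges have one label, and all blue edges have one label.*

PROOF. We first deal with the order, by the method of Nešetřil and Rödl (1978). As in their paper, for some $\alpha>0$ and arbitrarily large $n$ there is an $h$-uniform hypergraph on $n$ vertices with at least $n^{1+\alpha}$ edges and no cycles of lengths $2,\dots,g$. Place a copy of $T$ on each hyperedge, by independent uniform bijections.

For a fixed order, the probability that no copy has its points before its subsets is at most $(1-1/h!)^{n^{1+\alpha}}$. For large $n$ this is less than $1/n!$. So some outcome $H_0$ has such a copy for every order. Each 2-connected subgraph of $H_0$ with at most $g$ vertices lies in a single hyperedge. Thus $H_0$ is $L$-sparse.

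Next, given an $L$-sparse graph $H$ and one of the two colors, we construct an $L$-sparse graph $H'$ in which every labeling is constant on the edges of that color in some copy of $H$.

Apply Theorem 4.2, with $n=g^2$, to the graph formed by the edges of the chosen color. Complete each member of $\mathcal H$ to a copy of $H$, adding the edges of the other color and using new vertices for any that are missing. Let $H'$ be the union of these copies. By (ii), two members of $\mathcal H$ share at most a vertex or the ends of an edge of the chosen color. Since they are induced, no pair receives both colors. Property (i) gives the assertion about labels.

An obstruction in $H'$ would lie in the union of at most $g^2$ copies, and hence in a forest of copies of $H$. Repeated use of Lemma 4.4 rules this out. So $H'$ is $L$-sparse.

Apply this construction to $H_0$ and blue, obtaining $H_1$, and then to $H_1$ and red, obtaining $H_2$. Given an order and a labeling of $H_2$, choose a copy of $H_1$ with constant red label. Inside it choose a copy of $H_0$ with constant blue label, and inside that a correctly ordered copy of $T$. □

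PROOF OF THEOREM 4.1. For $k\ge1$ let $\Gamma_k$ be the red graph given by Lemma 4.5 with $L=k$ and $R=2^k$. Let $X$ be the vertex set of the disjoint union of the $\Gamma_k$. Let $\mathcal C$ consist of the neighborhoods $N(v)$, $v\in X$.

Suppose a set $Z$ of $d+1$ vertices is shattered. For each nonempty $Y\subset Z$ choose $v_Y$ with $N(v_Y)\cap Z=Y$. If some $v_Y$ were in $Z$, it would form a triangle with $v_Z$ and a point of $Y$. So all these vertices lie outside $Z$, and we obtain a red copy of $F^*$. This is impossible, so $\dim\mathcal C\le d$.

Now suppose $\mathcal C\subset\mathcal A(\mathcal D_1,\dots,\mathcal D_k)$. For each $v$ choose sets $D_i(v)\in\mathcal D_i$ whose algebra contains $N(v)$. Order the vertices of $\Gamma_k$, and label each pair $x<v$ by
$$\big(1_{D_1(v)}(x),\dots,1_{D_k(v)}(x)\big).$$
Take the copy of $T$ given by Lemma 4.5, with red label $a$ and blue label $b$. If $v$ represents the subset $\{1\}$, then $N(v)$ contains point 1 but not point 2. These points therefore lie in different atoms of the algebra chosen for $v$, so $a\ne b$.

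Choose $i$ with $a_i\ne b_i$. When $v$ represents $Y\subset\{1,\dots,d\}$, the trace of $D_i(v)$ on the $d$ points is $Y$ if $a_i=1$, and its complement if $a_i=0$. Thus $\dim\mathcal D_i\ge d$. We have proved $\operatorname{bdim}\mathcal C=\dim\mathcal C=d$.

It remains to count traces. We use a standard argument for sparse graphs (cf. Gajarský et al. (2017)). Given $\eta>0$, take $C$ and $\ell\ge h+1$ from Theorem 4.3. Let $k\ge2\ell+h^2$, and let $Z$ be a set of $n$ vertices of $\Gamma_k$.

Choose one vertex $v$ for each nonempty trace $N(v)\cap Z$. At most $n$ of these lie in $Z$. Go through the others in turn, building a graph $\Lambda$ on $Z$: if the current trace contains a pair not yet joined in $\Lambda$, join one such pair. Each trace considered either contributes an edge or is a clique of $\Lambda$.

The graph obtained by subdividing each edge of $\Lambda$ once is a subgraph of $\Gamma_k$. A subdivision of $K_{h+1}$ in $\Lambda$ with at most $\ell$ vertices would thus give one in $\Gamma_k$ with at most $2\ell+h^2$ vertices. So there is none. In particular, cliques of $\Lambda$ have at most $h$ vertices.

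By Theorem 4.3, $\Lambda$ has at most $Cn^{1+\eta}$ edges, and each of its subgraphs has a vertex of degree at most $2Cn^\eta$. Deleting such vertices successively shows that there are at most $n(1+2Cn^\eta)^h$ nonempty cliques. The number of nonempty traces on $Z$ is therefore at most $C'n^{1+h\eta}$, with $C'$ independent of $k$.

For an arbitrary $n$-element subset of $X$, add these bounds over its intersections with the $\Gamma_k$. The finitely many smaller values of $k$ contribute a bounded number of traces. Thus $m^{\mathcal C}(n)\le C''n^{1+h\eta}$. As $\eta$ was arbitrary, the growth assertion follows, and Lemma 1.1 gives the assertion about type. □

The proof does not decide whether classes with $m^{\mathcal C}(n)=O(n)$ can have arbitrarily large Boolean dimension.
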